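# Universal Gaussian feedback control of a lossy optical cavity containing a saturated Kerr medium

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what linear optics and homodyne feedback can obtain from a nonlinear cavity with linear loss. The plant is a well posed single-mode quantum system with linear coupling operators. The controller has lossless modes and performs ideal, instantaneous Gaussian operations, chosen adaptively. We prove that such controllers can approximate every unitary operation if and only if the plant Hamiltonian is not quadratic. Thus there is no threshold on the ratio of nonlinearity to loss, even for a nonlinearity which saturates. We also prove that if the non-quadratic term $f$ satisfies $\|[a,f]\|^2\le\delta$ and the loss rate is $\kappa$, then no such controller produces single photons of fixed fidelity above $3/5$ faster than a constant times $\delta/\kappa$. For an exponentially saturating Kerr medium with saturation photon number $n_s$ and saturated frequency shift $\Delta$, the optimal rate is $n_s\Delta^2/(\kappa+\Delta)$, up to constants and a power of a logarithm.

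## I. Introduction

A Kerr medium in a cavity is a basic source of non-classical light, but its nonlinearity is usually much weaker than the cavity loss. Real media also saturate. Petersen [1] used saturation to place the Kerr cavity within the robust stability theory of [2], where the Hamiltonian is a quadratic operator plus a sector bounded perturbation. A Popov criterion then gave mean square stability at every saturation level. That theory treats the nonlinearity as a disturbance. Here we ask whether a weak, lossy and saturated medium can still supply the non-Gaussian operations for which a nonlinearity is wanted, and how quickly.

For polynomial nonlinearities much is known. Lloyd and Braunstein [3] argued that, without loss, one such nonlinearity together with Gaussian operations is universal; the analytic difficulties in that argument are discussed in [4]. With loss, an ideal Kerr term can be amplified by displacement and squeezing until it dominates the dissipation. This has been used to obtain cubic phase gates [5], Fock states [6] and universal control on finite-dimensional subspaces [7]. These are the closest earlier results, and they rely on the growth of the quartic Hamiltonian. A bounded perturbation keeps its norm under every Gaussian change of variables, so it cannot be amplified in this way. Error correction can separate a Hamiltonian from noise [8], but Gaussian operations do not correct Gaussian noise [9]. One might therefore expect a saturated medium to be useless below some threshold.

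We show that there is no threshold, provided that the coupling operators are linear and the Gaussian operations are ideal. Every well posed plant with a non-quadratic Hamiltonian is universal (Theorem 1). For non-polynomial Hamiltonians, one sequence of controllers works for all plants. Saturation does limit the speed. A zero-slope sector bound, of the kind used in [1], bounds the single photon rate of every adaptive Gaussian controller, whatever its size or squeezing (Theorem 2). The bound has the correct order up to logarithms (Theorems 3 and 4).

The construction uses a difference between loss and nonlinearity at short times. Linear dynamics move a quadrature continuously, whereas a non-polynomial Hamiltonian makes it jump. A jump in time $t$ has probability of order $t^2$, and loss disturbs the state at order $t$. However, loss imitates a jump only with exponentially small probability. Detecting a jump therefore heralds an almost noiseless action of the medium. The controller makes jumps at different times act differently on a second mode, and these alternatives add coherently.

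Several ingredients are borrowed. Heralded superpositions of operations appear in [10], [11], homodyne heralding with weak Kerr media in [12], and Fourier synthesis in phase space in [13]. We convert states into gates by the injection circuit of [14]. Our Lyapunov quantity for Theorem 2 is a quantitative relative of the symplectic rank [15]. Section III also uses the monotonicity of Wigner negativity [16], [17].

Section II defines the plants and controllers, and states and proves the general results. Section III applies them to a saturated Kerr cavity. Section IV gives conclusions.

## II. Gaussian Feedback Control of Nonlinear Quantum Systems

Let $a=(q+ip)/\sqrt2$ with $[q,p]=i$, and let $N=a^*a$. We write $\mathcal S$ for the Schwartz space and $\mathcal D$ for the operators with Schwartz kernels, on any number of modes.

The plant is a single-mode system $(S,L,H)$ with $S=I$. It has finitely many coupling operators $L_j$, each linear in $a$ and $a^*$, so thermal noise is allowed. Its Hamiltonian is
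$$H=H_0+f,$$
where $H_0$ is a self-adjoint polynomial in $q,p$ of degree at most two. The operator $f$ maps $\mathcal S$ into itself and is essentially self-adjoint there. By the closed graph theorem it is continuous on $\mathcal S$. The generator is
$$\mathcal L\rho=-i[H,\rho]+\sum_j\Big(L_j\rho L_j^*-\tfrac12L_j^*L_j\rho-\tfrac12\rho L_j^*L_j\Big).$$

**Definition 1.** The plant is *well posed* if the trace norm closure of $\mathcal L|_{\mathcal D}$ generates a strongly continuous semigroup $\Phi_t$ of quantum channels.

The *linear plant* is obtained by setting $f=0$. Its semigroup $\Phi_t^0$ acts on Wigner functions by an affine change of variables and a Gaussian convolution. Hence it preserves $\mathcal D$ and is differentiable in the topology of $\mathcal D$. The corresponding seminorm bounds are uniform for $t\le1$ and bounded coefficients.

It follows that every plant with bounded $f$ is well posed. So is every plant with $L=\sqrt\kappa\,a$ and $H=g(N)$, where $g$ is real and polynomially bounded, because truncations in photon number are then invariant.

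**Definition 2.** A *Gaussian feedback controller* performs a bounded number of steps of the following kinds:

1. add a controller mode in the vacuum state;
2. apply a Gaussian unitary, which may include displacements, to the cavity and controller modes;
3. measure the position quadrature of a controller mode and remove that mode;
4. let the plant evolve for a chosen time, while the controller modes are idle.

Each choice may depend measurably on earlier outcomes. Steps 1–3 take no time. The cavity starts in the vacuum. The *duration* is the supremum, over outcome records, of the total time spent in step 4, and is required to be finite.

Such a controller can generate random numbers, discard modes, and reset or measure the cavity by swapping it with another mode. Output states are always averaged over all outcomes, so there is no postselection.

**Definition 3.** A unitary $U$ on finitely many controller modes is *attainable* if, for each compact set $\mathcal C$ of input states and each $\varepsilon>0$, some controller maps every $\rho\in\mathcal C$ to within trace norm $\varepsilon$ of $U\rho U^*$.

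The *single photon rate* $R_F$ is the supremum of $m/T$ over controllers of duration at most $T$ which start from the vacuum and deliver $m$ modes whose reduced states satisfy $\frac1m\sum_j\langle1|\rho_j|1\rangle\ge F$.

The states of bounded mean photon number form a compact set. Products and strong limits of attainable unitaries are attainable.

**Theorem 1.**

(a) *For a well posed plant, every unitary is attainable if and only if $f$ is not a polynomial in $q,p$ of degree at most two.*

(b) *Given $U$, $\mathcal C$ and $\varepsilon$, there is a sequence of controllers, depending on nothing else, with the following property. For each well posed plant whose $f$ is not a polynomial, all but finitely many of these controllers implement $U$ on $\mathcal C$ with error at most $\varepsilon$.*

**Theorem 2.** *Consider a well posed plant with $L_1=\sqrt\kappa\,a$, $\kappa>0$. Suppose that $[a,f]$ is bounded on $\mathcal S$, with $\|[a,f]\|^2\le\delta$. Then for $3/5<F\le1$,*
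$$R_F\le\frac{8\,\delta}{(5F-3)^2\,\kappa}.\tag{1}$$

The commutator $[a,f]$ is the formal derivative $\partial f/\partial a^*$. The hypothesis is thus the sector bound of [1] with zero slope, imposed after any saturated frequency shift has been moved into $H_0$.

**Theorem 3.** *Let $H_0$, $L$ and $f$ be as in Theorem 2, with $f$ not affine in $q,p$. Suppose that the plants with Hamiltonians $H_0+\epsilon f$, $0<\epsilon\le1$, are well posed. For each $3/5<F<1$ there are positive constants $c,C,K$, independent of $\epsilon$, such that*
$$\frac{c\,\epsilon^2}{\log^K(e/\epsilon)}\le R_F\le C\epsilon^2.\tag{2}$$

The proofs use several lemmas. We begin with those needed for Theorem 1.

Say that $f$ *has jumps in $q$* if $\langle\phi',f\phi\rangle\ne0$ for some $\phi,\phi'\in C_c^\infty(\mathbb R)$ with disjoint supports. Jumps in $p$ are defined in the same way in the momentum representation.

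**Lemma 1.** *If $f$ is not a polynomial, it has jumps in $q$ or in $p$.*

*Proof.* If $f$ has no jumps in $q$, its tempered distribution kernel is supported on the diagonal. The Fourier transform of its Weyl symbol is then supported on one coordinate axis. If $f$ has no jumps in $p$, that transform is supported on the other axis. A distribution supported at the origin is the Fourier transform of a polynomial. $\square$

We next describe the basic *trial*. It uses a data mode with position $Q$, initially in the vacuum $\Omega$. Fix
$$A=\sum_{j=1}^Jw_je^{i\ell_j(Q)},\qquad w_j>0,\quad\sum_jw_j=1,$$
where the $\ell_j$ are real affine functions and $A\Omega\neq0$. Multiples of the vectors $A\Omega$ are dense, since a vector orthogonal to every $e^{i\xi Q}\Omega$ vanishes.

Given a small $\sigma>0$ and a time $t>0$, put $B=\sigma^{-1/4}$ and proceed as follows.

1. Draw $y$ uniformly from $[-B,B]$. Independently draw $k$ uniformly from $\{1/B\le|k|\le B\}$. Put $x=y-k$.
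2. Prepare the cavity in the state $\psi_x(q)=(\pi\sigma^2)^{-1/4}e^{-(q-x)^2/2\sigma^2}$.
3. For $j=1,\dots,J$, apply $C_j^{-1}$, run the plant for time $w_jt$, and apply $C_j$. Here $C_j$ is the Gaussian unitary
$$C_j=\exp\big(i(q-x)\ell_j(Q)/k\big).$$
4. Measure $q$, and accept if $|q-y|\le\sigma$.

Let $\Pi$ be the projection onto the acceptance window, and let $\mathbb E$ denote the average over $y$ and $k$. Let $\rho_{\rm acc}$ be the averaged, unnormalized state of the data mode on acceptance. Define
$$\omega=\mathbb E\|\Pi f\psi_x\|^2.$$

A family of well posed plants with Hamiltonians $H_0+\epsilon f$, $0<\epsilon\le1$, is called *bounded* if two conditions hold. The number and coefficients of the $L_j$ and the non-constant coefficients of $H_0$ are bounded, and the operators $f$ are equicontinuous on $\mathcal S$. A single plant is such a family.

**Lemma 2.** *For a bounded family and a fixed $A$, there are positive constants $C,c,K$ such that, for all sufficiently small $\sigma$ and all $t\le\sigma^2$,*
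$$\Big\|\rho_{\rm acc}-\epsilon^2t^2\omega\,|A\Omega\rangle\langle A\Omega|\Big\|_1\le C\epsilon^2t^2\big(\sigma^{1/2}\omega+\sigma^3+t\sigma^{-K}\big)+Ce^{-c\sigma^{-3/2}}.\tag{3}$$

*Proof.* Constants may change from line to line. Fix $y$ and $k$, and let $\rho_0$ be the initial state $\psi_x\otimes\Omega$. Each Schwartz seminorm of $\rho_0$ is bounded by a power of $1/\sigma$. Conjugation by $C_j^{\pm1}$ has seminorm bounds of the same kind.

*Step 1: acceptance by the linear plant.* Let $p_0$ be the acceptance probability when $f$ is removed. The Heisenberg equations for $q,p$ are then affine, with bounded coefficients and bounded noise intensities. The gates leave $q$ and $Q$ unchanged and shift $p$ by $\pm\ell_j(Q)/k$, which has root mean square size $O(B)$.

Initially $q$ and $p$ have root mean square sizes $O(B)$ and $O(1/\sigma)$. The final value of $q-x$ is therefore Gaussian, with root mean square size
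$$O(\sigma+t/\sigma+\sqrt t)=O(\sigma).$$
The window is at distance at least $\sigma^{1/4}-\sigma$ from $x$. Hence
$$p_0\le Ce^{-c\sigma^{-3/2}}.\tag{4}$$

*Step 2: expansion in $f$.* Let $\Psi(s,r)$ be the propagator whose generator, during the $j$th interval, is the plant generator conjugated by $C_j$. Let $\Psi^0(s,r)$ be its counterpart for the linear plant. Put $f_s=C_jfC_j^{-1}$ during the $j$th interval. For $X\in\mathcal D$,
$$\Psi(s,r)X=\Psi^0(s,r)X-i\epsilon\int_r^s\Psi(s,u)\big[f_u,\Psi^0(u,r)X\big]\,du.$$

Apply this identity three times to $\Psi(t,0)\rho_0$. In the remainder, $\Psi$ occurs only as the last map applied, and it contracts the trace norm. All preceding maps preserve $\mathcal D$. The remainder is thus $O(\epsilon^3t^3\sigma^{-K})$.

Expand the commutators in the other terms. First consider an integrand $Y$ in which every factor $f_u$ acts from the left. Let $Z$ be the same expression with each of those factors acting on both sides. Then
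$$\begin{pmatrix}\Psi^0(t,0)\rho_0&Y^*\\ Y&Z\end{pmatrix}\ge0.$$
Indeed, this matrix is obtained from the positive matrix with four entries $\rho_0$ by applying the completely positive maps $\Psi^0$ and conjugating by $\operatorname{diag}(I,f_u)$. Compressing by $\Pi$ gives
$$\|\Pi Y\Pi\|_1\le(p_0\operatorname{Tr}Z)^{1/2}\le C\sigma^{-K}\sqrt{p_0}.$$
The same bound holds when all factors act from the right. By (4), these terms and the term of order zero contribute at most the last term of (3).

There remain the second order terms with one factor on each side. Replacing each $\Psi^0$ in them by the identity costs $O(\epsilon^2t^3\sigma^{-K})$. Their sum then equals $\epsilon^2t^2\bar f\rho_0\bar f$, where $\bar f=\sum_jw_jC_jfC_j^{-1}$.

Up to the stated errors, the accepted joint state is therefore $\epsilon^2t^2|\Xi\rangle\langle\Xi|$, where
$$\Xi=\sum_jw_j\,C_j\,\Pi fC_j^{-1}(\psi_x\otimes\Omega).$$

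*Step 3: factorization.* Write $\|\cdot\|_{\mathbb E}=(\mathbb E\|\cdot\|^2)^{1/2}$. We claim that
$$\big\|\Xi-\Pi f\psi_x\otimes A\Omega\big\|_{\mathbb E}\le C\big(\sigma^{1/2}\sqrt\omega+\sigma^2\big).\tag{5}$$

Continuity of $f$ gives an integer $r_0$ with $\|f\psi\|\le C\|(N+1)^{r_0}\psi\|$. Expand $C_j^{-1}$ in powers of $(q-x)\ell_j(Q)/k$, keeping the powers below $M$. After applying $f$, the Taylor remainder on $\psi_x\otimes\Omega$ has norm at most $C_M(\sigma B)^M\sigma^{-K_0}$, where $K_0$ depends only on $r_0$. Fix $M$ so that this is $O(\sigma^2)$.

The term of degree $r$, $1\le r<M$, has norm at most $CB^r\|\Pi f(q-x)^r\psi_x\|$. Since $\psi_x$ is Gaussian,
$$(q-x)^r\psi_x=\sigma^r\sum_{i\le r}c_{ri}\,\sigma^i\partial_x^i\psi_x$$
with numerical coefficients $c_{ri}$.

For fixed $y$, put $G(x)=\Pi f\psi_x$. Then $\|G^{(n)}(x)\|\le C_n\sigma^{-n-K_0}$, with $K_0$ independent of $n$. The variable $x$ is uniform on two intervals of length at least one. On each interval, the standard interpolation inequality for intermediate derivatives gives
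$$\|G^{(i)}\|_{L^2}\le C_n\big(h^{-i}\|G\|_{L^2}+h^{n-i}\|G^{(n)}\|_{L^2}\big),\qquad 0<h\le1,\quad i<n.$$
It holds for Hilbert space valued functions by summing over coordinates. Take $h=\sigma^{5/4}$ and average over $y$. This gives
$$\sigma^i\|G^{(i)}\|_{\mathbb E}\le C_n\big(\sigma^{-i/4}\sqrt\omega+\sigma^{(n-i)/4-K_0}\big).$$
For $n$ large, the term of degree $r$ is consequently $O(\sigma^{r/2}\sqrt\omega+\sigma^2)$. So $C_j^{-1}$ may be replaced by $I$ within the error in (5).

On the window, $|(q-x)/k-1|\le\sigma B$. Replacing the remaining $C_j$ by $e^{i\ell_j(Q)}$ therefore costs $O(\sigma^{3/4}\sqrt\omega)$. This proves (5).

Finally, use $\big\||u\rangle\langle u|-|v\rangle\langle v|\big\|_1\le\|u-v\|(\|u\|+\|v\|)$, average, and trace out the cavity. By (5), the resulting error is at most $C(\sigma^{1/2}\omega+\sigma^3)$. Together with Step 2, this gives (3). $\square$

**Lemma 3.** *If $f$ has jumps in $q$, then $\omega\ge c\sigma^{5/2}$ for small $\sigma$. The bound is uniform over a bounded family in which $|\langle\phi',f\phi\rangle|$ is bounded below for one fixed pair $\phi,\phi'$ with disjoint supports.*

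*Proof.* Take disjoint compact neighborhoods $I$ and $I'$ of the supports of $\phi$ and $\phi'$. For small $\sigma$, the density of $(x,y)$ on $I\times I'$ is at least $\sigma^{1/2}/4$. Also, $\int_{I'}\Pi\,dy$ dominates $2\sigma$ times the projection onto the support of $\phi'$. Hence
$$\omega\ge c\,\sigma^{3/2}\int_I|\langle f\phi',\psi_x\rangle|^2\,dx.$$

The modulus in the integrand is a constant times $\sigma^{1/2}|(f\phi')*g_\sigma(x)|$, where $g_\sigma$ is the centered Gaussian density of variance $\sigma^2$. This convolution converges to $f\phi'$ in $L^2$, uniformly over a bounded family. Since $\|f\phi'\|_{L^2(I)}\ge|\langle\phi',f\phi\rangle|/\|\phi\|$, the result follows. $\square$

**Lemma 4.** *Every unitary on finitely many modes is a strong limit of products of gates $e^{i\theta\cos\ell}$, where $\theta\in\mathbb R$ and $\ell$ is a real affine function of the quadratures.*

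*Proof.* The real span of the operators $\cos\ell$ is the self-adjoint part of the $*$-algebra spanned by the Weyl operators. For $X$ in this span, the Lie product formula approximates $e^{iX}$ in norm by products of the given gates.

The algebra is irreducible. By Kaplansky's density theorem, every bounded self-adjoint operator is the strong limit of a bounded sequence of such $X$. The exponentials converge strongly, and every unitary has a bounded self-adjoint logarithm. $\square$

Let $G_s$ be the square root of the centered Gaussian density of variance $s^2$, and put $\chi_s(z)=e^{i\cos z}G_s(z)$.

**Lemma 5.** *Given $U$, $\mathcal C$ and $\varepsilon$, there are $s$ and $r$ such that a controller supplied with $r$ copies of $\chi_s$ implements $U$ on $\mathcal C$ with error at most $\varepsilon$, without running the plant.*

*Proof.* By Lemma 4 and Gaussian conjugation, it suffices to implement $e^{i\theta\cos Q}$ for all sufficiently large $s$.

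Take one copy of $\chi_s$, with position $z$. Apply the Gaussian unitary $z\mapsto z-Q$ and measure $z$. The outcome $m$ has Kraus operator
$$e^{i\cos(Q+m)}G_s(Q+m).$$
For each input vector $\psi$,
$$\int\big\|(G_s(Q+m)-G_s(m))\psi\big\|^2\,dm\to0\qquad(s\to\infty),$$
uniformly on compact sets. Under the density $G_s^2$, the law of $m$ modulo $2\pi$ tends to the uniform law in total variation.

Thus, in the limit, a fixed number $n$ of repetitions applies
$$\exp\big(i\operatorname{Re}(Z_ne^{iQ})\big),\qquad Z_n=\sum_{j\le n}e^{im_j},$$
where the angles $m_j$ are independent, uniform and known to the controller.

By the Chung–Fuchs theorem [18], a planar random walk with centered bounded steps almost surely visits every neighborhood of each of its possible values. For this walk, every point of the plane is a possible value. Given $\varepsilon'>0$, there is therefore an $n_0$ such that $|Z_n-\theta|<\varepsilon'$ for some $n\le n_0$, with probability at least $1-\varepsilon'$.

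Stop at the first such $n$, or at $n_0$ if there is none. The limiting error is at most $4\varepsilon'$. With $n_0$ fixed, take $s$ large. $\square$

The next lemma uses the amplification idea of [5]. We include it to complete the classification.

**Lemma 6.** *If the plant is well posed and $f$ is a polynomial of degree $d\ge3$, then every unitary is attainable, with arbitrarily small duration.*

*Proof.* After a rotation, the coefficient $c$ of $q^d$ in $f$ is nonzero. Swap a data mode into the cavity, conjugate the evolution by the squeezing $(q,p)\mapsto(sq,p/s)$, and run the plant for time $\theta s^{-d}$, where $\theta>0$.

In rescaled time, the generator on $\mathcal D$ is $-ic[q^d,\cdot]+O(1/s)$. The limiting group preserves $\mathcal D$, so Duhamel's formula shows that $e^{-ic\theta q^d}$ is attained as $s\to\infty$.

Now displace $q$ by $b$, replace $\theta$ by $\theta b^{3-d}$, and cancel the terms of degree at most two by a Gaussian unitary. Letting $b\to\infty$ gives a cubic phase gate of any strength. The reflection $q\mapsto-q$ gives both signs.

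Every cubic polynomial in commuting quadratures is a real combination of cubes of affine forms. Hence the maps $q_3\mapsto q_3\pm q_1q_2$ and $q_3\mapsto q_3\pm q_1^2$ are attainable.

Let $h$ be a real polynomial. Use these maps to compute the powers of $Q$ into ancillas with positions $z$, apply a linear phase, and undo the computation. This multiplies the state by $e^{i\tilde h(Q,z)}$, where $\tilde h$ is a polynomial with $\tilde h(Q,0)=h(Q)$. Squeezing the ancillas towards $z=0$ attains $e^{ih(Q)}$.

Polynomials converge pointwise to $\theta\cos Q$, so Lemma 4 applies. Each approximation uses finitely many of the gates $e^{-ic\theta q^d}$, and their durations tend to zero. $\square$

*Proof of Theorem 1.* We first prove (b). Take the controller of Lemma 5 with error $\varepsilon/3$. Choose $A$ so that the normalized state $A\Omega$ is within trace norm $\varepsilon/3r$ of $\chi_s$.

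Use the trial with $t=e^{-1/\sigma}$. In each trial, toss a fair coin to decide whether to conjugate the plant by the rotation taking $q$ to $p$. Inequality (3) holds with $\epsilon=1$ and with $\omega$ averaged over the coin. By Lemmas 1 and 3, this average is at least $c\sigma^{5/2}$ for any given non-polynomial plant.

The right side of (3) is then $o(t^2\omega)$ as $\sigma\to0$. So the state conditional on acceptance tends to the normalized state $A\Omega$, and the acceptance probability is at least $ce^{-2/\sigma}\sigma^{5/2}$.

For each of the $r$ copies, perform $\lceil e^{3/\sigma}\rceil$ independent trials. Keep the first accepted data mode, or the vacuum if there is none. The probability of finding none tends to zero. These controllers do not depend on the plant, and taking $\sigma=1/n$ gives (b).

Part (b) and Lemma 6 prove sufficiency in (a). If $f$ has degree at most two, every state prepared from the vacuum is a mixture of Gaussian states. Its parity expectation is non-negative, so its single photon fidelity is at most $1/2$. No unitary taking $|0\rangle$ to $|1\rangle$ is then attainable. $\square$

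We turn to the rate bound. A *frame* on $n$ modes is a column $b=(b_1,\dots,b_n)^T$ of affine functions of the quadratures with
$$[b_i,b_j]=0,\qquad[b_i,b_j^*]=\delta_{ij}.$$
Equivalently, it is the image of the annihilation operators under a Gaussian unitary. For a unit vector $\psi$ of finite mean photon number, put
$$\mathcal N(\psi,b)=\sum_j\|b_j\psi\|^2.$$
This quantity is unchanged when $b$ is multiplied by a unitary matrix.

**Lemma 7.**

(a) *On a system of $n+l$ modes, let $c_1,\dots,c_n$ be affine functions of the quadratures which satisfy the frame relations and commute with the last $l$ positions. Measure those positions. Substituting the outcomes into $c$ gives a frame on the remaining modes, and the expected value of $\mathcal N$ for the conditional state is $\sum_j\|c_j\psi\|^2$.*

(b) *After step 1, 2 or 3 of a controller, the frame can be updated so that the expected value of $\mathcal N$ does not increase.*

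*Proof.* (a) The $c_j$ do not contain the last $l$ momenta. They therefore act separately for each value of the measured positions, with unchanged commutators. Integrating over those values gives the identity.

(b) For step 1, append the annihilation operator of the new mode. For step 2, conjugate the frame. For step 3, multiply $b$ by a unitary matrix so that all but its last entry commute with the measured position. Drop the last entry and apply (a). $\square$

**Lemma 8.** *Suppose $\|[a,f]\|^2\le\delta$. Apply $e^{-i\tau f}$ to the cavity, followed by pure loss with transmissivity $\eta\in(0,1)$. If the lost light is heterodyned, the frame can be updated so that the expected value of $\mathcal N$ increases by at most*
$$\tau^2\delta\,\frac{1+\eta}{1-\eta}.$$

*Proof.* The commutators $[q,f]$ and $[p,f]$ are bounded. Conjugating $f$ by a Weyl operator therefore changes it by a bounded operator, whose norm is at most proportional to the displacement. This holds on $\mathcal S$ and extends by essential self-adjointness.

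Duhamel's formula now shows that $e^{-i\tau f}$ preserves the domains of $q$ and $p$, and that
$$g:=e^{i\tau f}ae^{-i\tau f}-a=-i\int_0^\tau e^{irf}[a,f]e^{-irf}\,dr.$$
In particular, $\|g\|=\|g^*\|\le\tau\sqrt\delta$.

Write $b=ua+va^*+b'$, where $u,v\in\mathbb C^n$ and $b'$ does not involve the cavity. Let $e$ and $h$ be the annihilation operators of two new vacuum modes. The loss is a beam splitter between $a$ and $e$. Heterodyning the lost light measures the two commuting quadratures of
$$\zeta=\sqrt\eta\,e-\sqrt{1-\eta}\,a+h^*.$$

Put $\alpha=\sqrt{(1-\eta)/\eta}$ and $\beta=\sqrt{1-\eta}$, and define
$$\tilde b=b+\alpha ue-\beta vh.$$
Direct calculation gives $[\tilde b_j,\zeta]=[\tilde b_j,\zeta^*]=0$ and $[\tilde b_i,\tilde b_j]=0$. It also gives $[\tilde b_i,\tilde b_j^*]=\Gamma_{ij}$, where
$$\Gamma=XX^\dagger,\qquad X=\begin{bmatrix}I&\alpha u&\beta v\end{bmatrix}.$$

After the Gaussian unitary which implements the beam splitter and the detector, Lemma 7(a) applies to $c=\Gamma^{-1/2}\tilde b$. Since $e$ and $h$ annihilate the vacuum, the new expected value of $\mathcal N$ is
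$$\big\|\Gamma^{-1/2}b\,e^{-i\tau f}\psi\big\|^2=\big\|\Gamma^{-1/2}(b+ug+vg^*)\psi\big\|^2=\left\|\Gamma^{-1/2}X\begin{bmatrix}b\psi\\ g\psi/\alpha\\ g^*\psi/\beta\end{bmatrix}\right\|^2.$$
The matrix $\Gamma^{-1/2}X$ has norm one. This expression is therefore at most $\mathcal N(\psi,b)+\tau^2\delta(\alpha^{-2}+\beta^{-2})$, as required. $\square$

**Lemma 9.** *Let $F_j$ be the probability that mode $j$ of $\psi$ contains exactly one photon. For every frame $b$,*
$$\mathcal N(\psi,b)\ge\sum_j\Big(\frac{5F_j-3}{2}\Big)_+^2.$$

*Proof.* By the Bloch–Messiah decomposition [19], multiplication by a unitary matrix brings the frame to the form
$$b=W\cosh(r)W^\dagger a+W\sinh(r)W^Ta^\#+\text{constant}.$$
Here $W$ is unitary, $r\ge0$ is diagonal, and $a$ and $a^\#$ are the columns of annihilation and creation operators.

Fix $j$ and write $b_j=ua_j+va_j^*+Y$, where $Y$ does not involve mode $j$. Then
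$$u=\sum_k|W_{jk}|^2\cosh r_k,\qquad|v|\le\sum_k|W_{jk}|^2\sinh r_k.$$
Convexity of $\sqrt{1+s^2}$ gives $u\ge\sqrt{1+|v|^2}$. Hence $[Y,Y^*]=1-u^2+|v|^2\le0$, and so $\|Y^*\phi\|\le\|Y\phi\|$ for vectors $\phi$ of finite mean photon number.

Let $\psi_n$ and $\xi_n$ be the components of $\psi$ and $\xi=b_j\psi$ with $n$ photons in mode $j$. Put $P_n=\|\psi_n\|^2$. Then
$$\xi_0=u\psi_1+Y\psi_0,\qquad\xi_1=\sqrt2\,u\psi_2+v\psi_0+Y\psi_1.$$
Take the inner product of the first equation with $\psi_1$, and bound $\|Y^*\psi_1\|\le\|Y\psi_1\|$ using the second. This gives
$$uP_1\le\sqrt{P_1}\,\|\xi_0\|+\sqrt{P_0}\,\big(\|\xi_1\|+u\sqrt{2P_2}+u\sqrt{P_0}\big).$$

By the Cauchy–Schwarz inequality and $\sqrt{2P_0P_2}\le P_0/2+P_2$, the right side is at most $\|\xi\|+\frac32u(1-P_1)$. Since $u\ge1$ and $P_1=F_j$, we obtain $\|b_j\psi\|\ge\big((5F_j-3)/2\big)_+$. $\square$

*Proof of Theorem 2.* Fix a controller of duration at most $T$ which delivers $m$ modes of mean fidelity at least $F$.

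Replace each plant evolution of length $t$ by $n$ cycles of length $\tau=t/n$. A cycle consists of:

- the unitary $e^{-i\tau f}$;
- pure loss with $\eta=e^{-\kappa\tau}$;
- the Gaussian channel generated over time $\tau$ by $H_0$ and the remaining $L_j$.

By well posedness and Chernoff's product formula [20], this split evolution converges strongly to $\Phi_t$. The convergence persists after tensoring with an identity. Induction over the controller's steps, with dominated convergence over the outcomes, shows that the output state converges in trace norm. Its mean fidelity $F^{(n)}$ thus has a limit which is at least $F$.

The last channel in each cycle can be realized by vacuum ancillas, a Gaussian unitary and discarding [21]. Measure the positions of these ancillas, and heterodyne the lost light. Withhold these additional outcomes from the controller. The averaged output is unchanged, while the state conditional on all outcomes is pure.

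Start with the standard frame, for which $\mathcal N=0$. Update it by Lemmas 7 and 8; the updates can be chosen measurably. Since
$$\frac{1+\eta}{1-\eta}=\coth\frac{\kappa\tau}{2}\le\frac2{\kappa\tau}+1,$$
the final state satisfies
$$\mathbb E\,\mathcal N\le\frac{2\delta T}{\kappa}+\frac{\delta T^2}{n},$$
where $\mathbb E$ now averages over all outcomes.

Lemma 9 and Jensen's inequality give $\mathbb E\,\mathcal N\ge m\big((5F^{(n)}-3)/2\big)_+^2$. Letting $n\to\infty$ proves (1). $\square$

*Proof of Theorem 3.* The upper bound follows from Theorem 2.

A polynomial with bounded $[a,f]$ is affine, so $f$ is not a polynomial. By Lemma 1 and a rotation, we may assume that it has jumps in $q$. Choose $A$ so that the normalized state $A\Omega$ has single photon fidelity greater than $F$. With $K$ from Lemma 2, set
$$\sigma=\frac{\sigma_0}{\log(e/\epsilon)},\qquad t=\sigma^{K+3},\qquad\sigma_0\le1.$$

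Then $\epsilon^{-2}\le e^{2/\sigma}$. By Lemma 3, the right side of (3), divided by $\epsilon^2t^2\omega$, is at most
$$C\sigma^{1/2}+C\sigma^{-2K-9}e^{2/\sigma-c\sigma^{-3/2}}.$$
This tends to zero with $\sigma_0$, uniformly in $\epsilon$. For a fixed small $\sigma_0$, accepted trials therefore have fidelity greater than $F$. They occur with probability $P\ge c\epsilon^2t^2\sigma^{5/2}$.

Perform $n$ independent trials and deliver the first $\lfloor nP/2\rfloor$ accepted modes, filling any shortfall with vacua. The probability of a shortfall tends to zero as $n\to\infty$. Hence
$$R_F\ge\frac P{2t}\ge c\,\epsilon^2\sigma^{K+6},$$
which is (2) after renaming $K$. $\square$

**Observation 1.** The proof of the lower bound in (2) uses only Lemmas 2 and 3. It is therefore uniform over any family satisfying the uniformity condition in Lemma 3. It also holds with $|1\rangle$ replaced by any pure single-mode target state, with constants depending on that state.

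## III. Application to an Optical Cavity with a Saturated Kerr Medium

The ideal Kerr cavity has $L=\sqrt\kappa\,a$ and $H=\chi(a^*)^2a^2$. By Lemma 6, its rate $R_F$ is infinite for every $F<1$, every $\kappa$ and every $\chi\ne0$. The ideal model therefore places no limit on what a Gaussian controller can extract.

Following the modelling principle of [1], we take a saturating Hamiltonian whose first term is the Kerr term. For $n_s\ge2$ and $\Delta>0$, let $\lambda=1-1/n_s$ and
$$L=\sqrt\kappa\,a,\qquad H=\Delta(N-n_s)+\Delta n_s\lambda^N.\tag{6}$$
With $\chi=\Delta/2n_s$, the normally ordered expansion is
$$H=\chi(a^*)^2a^2-\frac{\chi}{3n_s}(a^*)^3a^3+\cdots.$$
The frequency shift at photon number $n$ is $\Delta(1-\lambda^n)$. It saturates at $\Delta$ when $n\gg n_s$.

We take $H_0=\Delta(N-n_s)$ and $f=\Delta n_s\lambda^N$. This $f$ is bounded and is not a polynomial. By Theorem 1, every unitary is attainable, even when the largest possible frequency shift is an arbitrarily small fraction of the linewidth.

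**Theorem 4.** *For each $3/5<F<1$ there are positive constants $c,C,K$, depending only on $F$, such that the cavity (6) satisfies*
$$\frac{c}{\log^K\!\big(e(1+\kappa/\Delta)\big)}\;\frac{n_s\Delta^2}{\kappa+\Delta}\;\le\;R_F\;\le\;C\,\frac{n_s\Delta^2}{\kappa+\Delta}$$
*for all $\kappa\ge0$, $\Delta>0$ and $n_s\ge2$.*

*Proof.* We use Mehler's formula: for $|\lambda|<1$, the Weyl symbol of $\lambda^N$ is
$$\frac2{1+\lambda}\exp\Big(-\frac{1-\lambda}{1+\lambda}(q^2+p^2)\Big).\tag{7}$$
Put $\mu=n_s/(2n_s-1)$, so that $1/2<\mu\le2/3$.

*Lower bound.* Squeeze so that $q=\tilde q/\sqrt{n_s}$ and $p=\sqrt{n_s}\,\tilde p$. Measure time in units of $1/(n_s(\kappa+\Delta))$, and put $\epsilon=\Delta/(\kappa+\Delta)$. Up to a constant in the Hamiltonian, the plant becomes
$$\tilde L=\sqrt{\frac{1-\epsilon}{2}}\,\Big(\frac{\tilde q}{n_s}+i\tilde p\Big),\qquad\tilde H=\frac\epsilon2\Big(\frac{\tilde q^2}{n_s^2}+\tilde p^2\Big)+\epsilon\tilde f.$$
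By (7), $\tilde f$ has symbol $2\mu\exp\big(-\mu(\tilde p^2+\tilde q^2/n_s^2)\big)$.

Each derivative of this symbol is bounded uniformly in $n_s$. The operators $\tilde f$ are therefore equicontinuous on $\mathcal S$, and the family is bounded. The kernel of $\tilde f$ is
$$\sqrt{\frac\mu\pi}\,\exp\Big(-\frac{(x-y)^2}{4\mu}-\frac{\mu(x+y)^2}{4n_s^2}\Big),$$
which is bounded below on compact sets, uniformly in $n_s$. Any two nonzero, non-negative test functions with disjoint supports thus satisfy the uniformity condition in Lemma 3.

Observation 1 gives the rate $c\epsilon^2/\log^K(e/\epsilon)$ in the new time unit. This is the stated lower bound.

*Upper bound for $\Delta\le\kappa$.* We have $[a,f]=-\Delta\lambda^Na$. Since $(n+1)\lambda^n\le\sum_{j\ge0}\lambda^j=n_s$,
$$\|[a,f]\|^2=\Delta^2\sup_{n\ge0}\,(n+1)\lambda^{2n}\le n_s\Delta^2.$$
Theorem 2 now gives $R_F\le8n_s\Delta^2/\big((5F-3)^2\kappa\big)$.

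*Upper bound for $\Delta>\kappa$.* By (7), $f$ is an integral of Weyl operators against a positive measure of mass $\nu=2\mu\Delta n_s\le\frac43\Delta n_s$.

Multiplying an operator on either side by a Weyl operator translates its Wigner function and changes its phase. This preserves the $L^1$ norm. Expanding the exponential shows that conjugation by $e^{-i\tau f}$ multiplies that norm by at most $e^{2\nu\tau}$.

Gaussian channels and steps 1–3 do not increase the Wigner $L^1$ norm of the unnormalized conditional states, integrated over outcomes [16], [17]. Use the split evolution from the proof of Theorem 2, and weight each outcome record by $e^{-2\nu t}$, where $t$ is its elapsed time. The weighted integral never increases. The output $\rho$ of a controller of duration at most $T$ therefore has Wigner $L^1$ norm at most $e^{2\nu T}$.

Now let $X=I-\frac1{10}(-\frac9{10})^N$. By (7), its symbol is $1-2e^{-19(q^2+p^2)}$, which lies in $[-1,1]$. Hence
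$$\operatorname{Tr}\rho X^{\otimes m}\le e^{2\nu T}.$$
This inequality passes to the limit of the splitting, because $X$ is bounded.

The eigenvalue of $X$ on $|1\rangle$ is $1.09$, and all its eigenvalues are at least $0.9$. If the mean fidelity is at least $3/5$, Jensen's inequality gives
$$\log\operatorname{Tr}\rho X^{\otimes m}\ge m\big(0.6\log1.09+0.4\log0.9\big)>0.009\,m.$$
Thus $R_F\le300\,n_s\Delta$. The two upper bounds together give the result. $\square$

In the loss dominated regime $\Delta\le\kappa$, the optimal rate is of order $\chi^2n_s^3/\kappa$, up to the logarithmic factor. At fixed Kerr coefficient, it therefore grows as the cube of the saturation photon number throughout this regime.

## IV. Conclusions

For a well posed single-mode plant with linear coupling operators, ideal Gaussian feedback is universal exactly when the Hamiltonian is not quadratic. Loss and saturation impose no threshold. Under a zero-slope sector bound they limit the single photon rate, and for an exponentially saturating Kerr cavity we have found that rate up to constants and logarithms.

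The constructions assume lossless controller modes and instantaneous Gaussian operations with no prescribed limit on squeezing. They show that the quality of the linear optics can substitute for the strength of the medium, but we have not optimized their cost. Nonlinear absorption lies outside the model, and it could imitate the jumps on which the heralding relies.

Two questions remain open. One is whether the logarithmic factor is necessary. The other is whether a threshold appears for purely linear controllers, which cannot use measurement outcomes to switch between Gaussian operations.
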